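# Lorentzian Iterative Hard Thresholding: A Counterexample and a Short Proof of the Corrected Stability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Carrillo and Barner (arXiv:1307.4700, Theorem 2) bounds the error of Lorentzian iterative hard thresholding with partially known support. For that algorithm the theorem is false, so it cannot be proved at full strength. It fails for every admissible sensing matrix once the signal is large, and the algorithm can miss the support forever even without noise. We give a short proof of a corrected bound that needs no additional hypothesis. We then obtain the original bound, with its original constants and for every noise level, under one added condition relating the signal norm to the scale parameter. This condition is optimal up to an absolute constant. For the unweighted algorithm the original bound follows with no added condition. The contraction step is a single Cauchy–Schwarz inequality for a positive semidefinite form, with no submatrices or decomposition of supports.

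**Index Terms.** Compressed sensing, hard thresholding, Lorentzian norm, partially known support.

## I. Introduction

In compressed sensing one estimates a sparse vector from fewer linear measurements than unknowns. Iterative hard thresholding (IHT) does so by alternating a least squares gradient step with a projection onto the sparse vectors. Blumensath and Davies established its convergence [2] and its stability under the restricted isometry property (RIP) [3]. The shortest analysis we know is Foucart's [4]. It expands the square in the projection inequality and bounds a Gram submatrix on the union of three supports. Longer arguments give sharper constants [5], [6], and tracking the cost function gives RIP conditions of order $2s$ in place of $3s$ [7], [8].

A known part of the support can be exempted from thresholding. This variant, IHT-PKS, is analyzed in [9], [10]. To handle impulsive noise, Carrillo and Barner [1] replace least squares by the Lorentzian cost. They state that the resulting algorithm, LIHT-PKS, keeps the contraction factor of the unweighted one. There are reasons for caution. Robust losses are in general strongly convex only near the truth [11], and Ollila *et al.* [12] report convergence problems for the Lorentzian iteration, possibly caused by its scale estimate. We know of no earlier counterexample or corrected proof.

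In this paper we show that the statement of [1] is false for LIHT-PKS and prove a repair that is sharp up to a constant. The proof starts from Foucart's expansion of the square. The simplification comes from the hypothesis $\|\Phi\|_{2\to2}\le1$, which is part of the theorem in [1] but is not assumed in [4]. It makes the iteration matrix positive semidefinite for any weights in $[0,1]$. Cauchy–Schwarz then reduces the cross term to the definition of the RIP, applied to each error vector separately. This removes the submatrix estimate, accommodates the weights in the same line, and lowers the RIP order from $3s-2k$ to $2s-k$. No external result is needed beyond elementary calculus and linear algebra.

Section II states the claim of [1] and disproves it. Section III proves the corrected bound, and Section IV derives the original bound under the added condition. Section V shows that this condition is sharp and that the failure can be permanent. Section VI concludes.

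## II. Background and Motivation

### A. Lorentzian norm and restricted isometries

Let $y=\Phi x+z$, where $\Phi\in\mathbb R^{m\times n}$ and, as in [1], $m<n$. The signal $x$ has support $T$ of size $s\ge1$, and a subset $T_0\subseteq T$ of size $k$ is known. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

For a scale $\gamma>0$, the Lorentzian norm is $L(u)=\sum_i\log(1+u_i^2/\gamma^2)$. For nonnegative numbers $b_i$ we have $\log(1+b_i)\le b_i$ and $1+\sum b_i\le\prod(1+b_i)$. Hence

$$
\gamma^2L(u)\le\|u\|^2\le\gamma^2\big(e^{L(u)}-1\big). \tag{1}
$$

**Definition 1.** The constant $\delta_q$ is the least $d\ge0$ such that $(1-d)\|v\|^2\le\|\Phi v\|^2\le(1+d)\|v\|^2$ whenever $v$ has at most $q$ nonzero entries.

We abbreviate $\delta=\delta_{2s-k}$ and $\bar\delta=\delta_{3s-2k}$, so that $\delta\le\bar\delta$.

### B. Hard thresholding with partially known support

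Let $\Sigma$ be the set of vectors with at most $s-k$ nonzero entries outside $T_0$. It contains $0$ and $x$. The operator $H$ keeps the entries in $T_0$ and the $s-k$ other entries of largest magnitude, with ties broken arbitrarily, and sets the rest to zero. Thus $H(a)$ is a nearest point of $\Sigma$ to $a$, and $\|H(a)\|\le\|a\|$.

With the unit step analyzed in [1], the iteration is $x^{(0)}=0$ and

$$
a^{(t)}=x^{(t)}+\Phi^TW_tu^{(t)},\qquad x^{(t+1)}=H(a^{(t)}), \tag{2}
$$

where $u^{(t)}=y-\Phi x^{(t)}$. IHT-PKS uses $W_t=I$. LIHT-PKS uses the diagonal weights

$$
[W_t]_{ii}=\frac{\gamma^2}{\gamma^2+(u_i^{(t)})^2}.
$$

In both cases the error $r^{(t)}=x-x^{(t)}$ has at most $2s-k$ nonzero entries.

### C. The claimed bound and its failure

Theorem 2 of [1] assumes

$$
\|\Phi\|\le1,\qquad \bar\delta<1/\sqrt{32},\qquad L(z)\le\epsilon. \tag{3}
$$

With $\alpha=\sqrt8\,\bar\delta<1/2$, it concludes that

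$$
\|r^{(t)}\|\le\alpha^t\|x\|+\sqrt{1+\delta}\;\frac{1-\alpha^t}{1-\alpha}\;\gamma\sqrt{m(e^\epsilon-1)}. \tag{4}
$$

Theorem 1 of [1] is the case $k=0$. The printed statement of Theorem 2 names "IHT-PKS", while its proof and the surrounding text concern LIHT-PKS. We treat both algorithms.

Matrices satisfying (3) exist for all $s$ and $k$. Take $n>\sqrt{32}\,(3s-2k)$ and let the rows of $\Phi$ be an orthonormal basis of the hyperplane orthogonal to the all-ones vector $\mathbf 1$. Then $\Phi^T\Phi=I-\mathbf 1\mathbf 1^T/n$, so $\|\Phi\|=1$ and $\delta_q=q/n$ for $q\le n$.

**Proposition 1.** *Fix any $\Phi,\gamma,z,\epsilon$ satisfying (3) and any $t\ge1$. For LIHT-PKS, (4) fails whenever $\|x\|$ is large enough.*

*Proof.* Each entry of $W_ju^{(j)}$ has magnitude at most $\gamma/2$. So each step increases the norm of the iterate by at most $\gamma\sqrt m/2$, and
$$\|r^{(t)}\|\ge\|x\|-t\gamma\sqrt m/2.$$
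Since $\alpha^t<1$, this exceeds the right side of (4) for large $\|x\|$. ∎

The proof in [1] breaks where it uses $W_t\preceq I$ to replace $I-\Phi_B^TW_t\Phi_B$ by $I-\Phi_B^T\Phi_B$ in an upper bound, for a column submatrix $\Phi_B$. Lowering the weights makes the first matrix larger. What is needed is a *lower* bound on the weights.

## III. Stability of Lorentzian Iterative Hard Thresholding

We first prove a bound that holds for every signal, noise vector and scale. We then note that it extends to other signal models.

### A. Corrected stability guarantee

**Theorem 1.** *Suppose $\|\Phi\|\le1$. Put $\rho=2\delta+2L(y)$ for LIHT-PKS and $\rho=2\delta$ for IHT-PKS. Then, for all $t\ge0$,*

$$
\|r^{(t)}\|\le\rho^t\|x\|+2\|z\|\sum_{j=0}^{t-1}\rho^j. \tag{5}
$$

The proof rests on two propositions, both under the hypothesis $\|\Phi\|\le1$. The first is the contraction step, and it is all that IHT-PKS requires.

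**Proposition 2.** *If every weight at step $t$ is at least $1-\kappa$, then*
$$\|r^{(t+1)}\|\le2(\delta+\kappa)\|r^{(t)}\|+2\|z\|.$$

*Proof.* Write $r=r^{(t)}$, $r'=r^{(t+1)}$ and $M=I-\Phi^TW_t\Phi$. Then $M\succeq0$, and for $v=r$ or $v=r'$,

$$
v^TMv=\|v\|^2-\|\Phi v\|^2+(\Phi v)^T(I-W_t)\Phi v\le(\delta+\kappa)\|v\|^2.
$$

Expand the inequality $\|x^{(t+1)}-a^{(t)}\|^2\le\|x-a^{(t)}\|^2$, substitute $x-a^{(t)}=Mr-\Phi^TW_tz$, and apply Cauchy–Schwarz for the form $M$:

$$
\|r'\|^2\le2\langle r',\,Mr-\Phi^TW_tz\rangle\le2(\delta+\kappa)\|r'\|\|r\|+2\|r'\|\|z\|.
$$

Divide by $\|r'\|$, the case $r'=0$ being trivial. ∎

The second proposition controls the Lorentzian weights. It is the standard surrogate function argument [2], [13], with convexity replaced by a two-sided bound on the Hessian.

**Proposition 3.** *Let $F(v)=\gamma^2L(y-\Phi v)$. For LIHT-PKS and every $v\in\Sigma$,*
$$F(x^{(t+1)})\le F(v)+2\|v-x^{(t)}\|^2.$$
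*In particular, taking $v=x^{(t)}$, the sequence $L(u^{(t)})$ is nonincreasing.*

*Proof.* Since $\nabla F(x^{(t)})=2(x^{(t)}-a^{(t)})$, the quadratic

$$
Q(v)=F(x^{(t)})+\langle\nabla F(x^{(t)}),v-x^{(t)}\rangle+\|v-x^{(t)}\|^2
$$

equals $\|v-a^{(t)}\|^2$ plus a constant. So $x^{(t+1)}$ minimizes $Q$ on $\Sigma$. The second derivative of $b\mapsto\gamma^2\log(1+b^2/\gamma^2)$ lies in $[-2,2]$, so $\|\nabla^2F\|\le2$. Taylor's formula gives the outer inequalities in

$$
F(x^{(t+1)})\le Q(x^{(t+1)})\le Q(v)\le F(v)+2\|v-x^{(t)}\|^2. \qquad ∎
$$

*Proof of Theorem 1.* If $w$ is a Lorentzian weight at step $t$, then $-\log w$ is one of the nonnegative terms of $L(u^{(t)})$. By Proposition 3,

$$
1-w\le-\log w\le L(u^{(t)})\le L(y).
$$

Iterate Proposition 2 with $\kappa=L(y)$ for LIHT-PKS and with $\kappa=0$ for IHT-PKS. ∎

### B. Extension to model-sparse signals

The proof does not use the coordinate structure of $\Sigma$. Theorem 1 therefore holds for any closed set $\Sigma$ containing $0$ and $x$, provided that $H$ is a nearest-point map onto $\Sigma$ and $\|\Phi(x-v)\|^2\ge(1-\delta)\|x-v\|^2$ for all $v\in\Sigma$. This covers the unit-step version of the model-based iteration suggested in [1, Section IV-B].

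## IV. Recovering the Original Bound

We now return to the constants in (4) and then discuss the choice of $\gamma$.

### A. Sufficient conditions

**Theorem 2.** *Assume (3). Then IHT-PKS satisfies (4) for all $t$. LIHT-PKS satisfies (4) for all $t$ if either*

$$
\text{(a)}\quad L(y)\le\tfrac25\,\bar\delta\qquad\text{or}\qquad\text{(b)}\quad\|x\|^2\le\tfrac1{40}\,\bar\delta\gamma^2.
$$

*In each of these cases the following stronger bound holds, where $N=\gamma\sqrt{e^\epsilon-1}$:*

$$
\|r^{(t)}\|\le\alpha^t\|x\|+2.4\,\frac{1-\alpha^t}{1-\alpha}\,N. \tag{6}
$$

*Proof.* By (1), $\|z\|\le N$. For IHT-PKS, and for LIHT-PKS under (a), we have $\rho\le2.8\,\bar\delta\le\alpha$. So (5) gives (6).

Assume (b). If $N\le3\|x\|$, then $\|y\|\le4\|x\|$. By (1), $L(y)\le16\|x\|^2/\gamma^2\le\frac25\bar\delta$, and we are in case (a).

If $N>3\|x\|$, put $\tau=2\|x\|^2/\gamma^2\le\bar\delta/20<0.01$. Proposition 3 with $t=0$ and $v=x$, followed by monotonicity, gives $L(u^{(t)})\le\epsilon+\tau$ for all $t\ge1$. By (1) and $1-e^{-\tau}\le\tau$,

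$$
\|u^{(t)}\|^2\le\gamma^2(e^{\epsilon+\tau}-1)\le e^\tau\big(N^2+2\|x\|^2\big)\le\tfrac{11}{9}e^{0.01}N^2\le(1.12N)^2.
$$

Since $\sqrt{1-\delta}>0.9$,

$$
0.9\,\|r^{(t)}\|\le\|\Phi r^{(t)}\|=\|u^{(t)}-z\|\le2.12N.
$$

Thus $\|r^{(t)}\|\le2.4N$, which gives (6) for $t\ge1$. The case $t=0$ is trivial.

It remains to see that (6) implies (4). Each column of $\Phi$ has squared norm at least $1-\delta$, and $\Phi$ has $m$ singular values, all at most $1$. Hence

$$
(m+1)(1-\delta)\le n(1-\delta)\le\operatorname{tr}(\Phi^T\Phi)\le m. \tag{7}
$$

So $1/(m+1)\le\delta<1/\sqrt{32}$. It follows that $m\ge5$ and $m(1+\delta)\ge m+\frac m{m+1}\ge\frac{35}6>2.4^2$. ∎

### B. Choice of the scale parameter

Condition (b) puts no restriction on the noise. Condition (a) can be enforced from the data alone: by (1) and (7), it holds whenever $\gamma^2\ge\frac52(m+1)\|y\|^2$. With such a scale, (3) implies (4) for every signal and every noise vector. The price is that all weights then stay close to $1$.

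## V. Counterexamples

### A. Sharpness of the scale condition

Condition (b) is optimal, up to an absolute constant, among sufficient conditions that depend only on $x$, $\gamma$ and the Gram matrix $\Phi^T\Phi$.

**Proposition 4.** *Let $\Phi$ satisfy (3), let $z=0$ and $\epsilon=0$, and suppose $\|x\|^2\ge7\bar\delta\gamma^2$. There is an orthogonal matrix $O$ such that LIHT-PKS with sensing matrix $O\Phi$ violates (4) at $t=1$.*

*Proof.* Multiplication by $O$ preserves the Gram matrix, and hence (3). Choose $O$ so that $y=O\Phi x$ has a single nonzero entry $\lambda$. Then

$$
\lambda^2\ge(1-\bar\delta)\|x\|^2>\sqrt{32}\,\bar\delta\gamma^2=2\alpha\gamma^2.
$$

We have $W_0y=wy$ with $w=\gamma^2/(\gamma^2+\lambda^2)$, so $\|x^{(1)}\|\le w\|x\|$. Therefore

$$
\|r^{(1)}\|\ge(1-w)\|x\|>\frac{2\alpha}{1+2\alpha}\|x\|\ge\alpha\|x\|. \qquad ∎
$$

### B. Permanent failure with the recommended scale

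Propositions 1 and 4 leave open whether (4) holds in the limit $t\to\infty$, or with the scale recommended in [1, Eq. (13)]. That scale is half the difference between the $0.875$ and $0.125$ quantiles of $y$. One example rules out both possibilities.

**Proposition 5.** *There is an instance with $m=101$, $n=102$, $s=1$, $k=0$, $z=0$, $\|\Phi\|=1$ and $\delta_3=0.03$ in which LIHT-PKS with the recommended scale has $\|r^{(t)}\|\ge\|x\|$ for all $t$.*

*Proof.* In $\mathbb R^{101}$ let $f=(1,0,\dots,0)$ and $\sigma=(0,1,-1,\dots,1,-1)$, and put $\nu=\sqrt{10100}$. The first two columns of $\Phi$ are the orthonormal vectors

$$
\phi_1=(100f+\sigma)/\nu,\qquad\phi_2=10(\sigma-f)/\nu.
$$

Choose the other $100$ columns in the $99$-dimensional orthogonal complement, with the rank-$99$ Gram matrix $I-\mathbf 1\mathbf 1^T/100$. Then $\|\Phi\|=1$ and $\delta_3=3/100$.

Let $\mathbf e_j$ denote the standard basis vectors of $\mathbb R^{102}$, and take $x=\nu\mathbf e_1$. Then $y=100f+\sigma$. Its two quantiles are $1$ and $-1$, so $\gamma=1$.

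We show by induction that $x^{(t)}=(c\nu/10)\mathbf e_2$ for some $c\ge0$ depending on $t$. This holds at $t=0$. Put $\psi(b)=b/(1+b^2)$, an odd function with $|\psi|\le\frac12$ and $\psi'\le1$. If the claim holds at step $t$, then

$$
W_tu^{(t)}=\psi(100+c)f+\psi(1-c)\sigma.
$$

This vector lies in the span of $\phi_1$ and $\phi_2$, so only the first two entries of $a^{(t)}$ can be nonzero. They are given by

$$
\begin{aligned}
\nu a_1^{(t)}&=100\,\psi(100+c)+100\,\psi(1-c),\\
\nu a_2^{(t)}&=1010\,c+1000\,\psi(1-c)-10\,\psi(100+c).
\end{aligned}
$$

Since $\psi'\le1$, we have $c+\psi(1-c)\ge\psi(1)=\frac12$. Hence $\nu a_2^{(t)}\ge495$, whereas $\nu|a_1^{(t)}|\le100$. Thresholding keeps the second entry, which is positive, and the induction is complete. Every iterate is orthogonal to $x$, so $\|r^{(t)}\|\ge\|x\|$. ∎

## VI. Concluding Remarks

The bound of [1] holds in full for the unweighted iteration and is false for the Lorentzian one. For the latter, a short argument gives a valid bound with factor $2\delta_{2s-k}+2L(y)$ per step. The original constants are restored when $\|x\|^2\le\bar\delta\gamma^2/40$, and they can fail once $\|x\|^2\ge7\bar\delta\gamma^2$.

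Two limitations are inherited from the original statement. By (7), its hypotheses force $m>0.82\,n$, which allows little compression. Also, the noise terms in both (4) and (6) are at least $\|z\|$ for $t\ge1$, so neither explains the resistance to outliers seen in the experiments of [1]. Our counterexamples concern the unit-step theorem and do not contradict those experiments.
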